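# Negative Weights in Spatial Regression: A Trilemma for Random Effects, Conditional Autoregressive, and Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression estimates a treatment effect through a weighted comparison of treated and control units. When some weights are negative, the comparison extrapolates, and its expectation can have the opposite sign to every unit's effect. We ask whether a better spatial covariance can prevent this. For Gaussian process models on a two-dimensional region, it cannot. Given any continuous kernel that distinguishes sites, stationary or not, and fixed positive variance parameters, any study can be enlarged by units in an arbitrarily small disc so that its total negative weight is arbitrarily large. Hence no spatial model has all three of the following properties: the dependence between two sites does not change when other sites are added, it varies continuously with location and distinguishes sites, and extrapolation is bounded. Without covariates, random effects, inverse-distance conditional autoregressive, and Gaussian process models each give up exactly one. We prove two further results for Matérn models of smoothness $\nu$ without covariates. The worst-case negative weight grows polynomially with the sample size $n$, at the exact order $\sqrt n$ when $\nu>1/2$, even if the range and variance parameters are chosen from the outcomes within a compact set. Forbidding negative weights inflates worst-case mean squared error by a factor that is bounded over all designs if and only if $\nu<1/2$. The large weights in these results arise in unfavorable designs, and we do not claim that they are typical under random sampling.

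## 1 Introduction

### 1.1 Negative weights in a study of Superfund remediation

Woodward, Dominici, and Zubizarreta (2025) studied the effect of cleaning up hazardous waste sites on birth outcomes. They showed that random effects, conditional autoregressive (CAR), and Gaussian process regressions are all balancing weights estimators, and they mapped the weights across the United States. Each of their three fits gave negative weight to some control sites. The estimators were therefore not sample bounded: the weighted mean of an arm could fall outside the range of its outcomes. This was one of their reasons for proposing an estimator with nonnegative weights.

Their analysis raises a question about the causal contrast that a spatial model defines. Are negative weights a feature of the particular covariance matrices in use, which a better kernel would remove? Or does spatial regression require them?

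### 1.2 Spatial regression and extrapolation

Negative weights are a familiar obstacle to interpreting regression causally (Robins et al., 2007; de Chaisemartin and D'Haultfœuille, 2020; Chattopadhyay and Zubizarreta, 2023). Theory for spatial confounding has mostly concerned constant effects. Gilbert, Ogburn, and Datta (2025) prove that Matérn and squared exponential regressions are consistent for every continuous confounder when sites are sampled from a density and treatment has non-spatial variation. Datta and Stein (2025) study when a slope between Gaussian random fields can be estimated. Neither result controls the weights in a given design.

The closest earlier work concerns prediction. Negative kriging weights are well known for the usual stationary kernels (Chilès and Delfiner, 2012), and Matheron (1986) studied covariance models that avoid them. In approximation theory, the largest sum of absolute interpolation weights is called the Lebesgue constant. Hangelbroek, Narcowich, and Ward (2010) bound it for certain kernels when the sites are evenly spread. Song, Zhang, and Hickernell (2013) require it to be at most one for all sets of sites and give examples on the line.

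These results concern exact nonnegativity, particular kernels, or regular designs. We know of no earlier result that rules out bounded weights for all continuous kernels in the plane.

### 1.3 Contribution and outline

We make three contributions.

First, we prove that every Gaussian process regression on a square has unbounded negative weights, provided its kernel is continuous and distinguishes sites. The covariance parameters are fixed. The initial study and its covariates are arbitrary, and the failure can be produced by adding units in any small disc. The cause is the topological dimension of the region.

Second, we deduce a trilemma that separates the three models. Woodward et al. observe that the covariance between two sites in a CAR model changes as other sites are added, and they identify this as an obstacle to asymptotic theory. We show that every continuous model that distinguishes sites and has bounded weights must behave this way.

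Third, for Matérn models without covariates, we quantify the problem and the cost of its remedy. Choosing the range and variance parameters from the outcomes, within a compact set, does not bound the weights. The cost of imposing nonnegativity changes from bounded to unbounded exactly at the exponential kernel.

Section 2 sets out the models. Section 3 identifies the regressions that never extrapolate. Section 4 contains the main theorem, and Section 5 treats Matérn models. Sections 6 and 7 discuss implications and limitations. Proofs are in the Supplementary Materials.

## 2 Three spatial regression models and their weights

### 2.1 Implied weights

Unit $i$ has a site $s_i$ in $D=[0,1]^2$, a treatment $Z_i\in\{0,1\}$, an outcome $Y_i$, and a covariate vector $X_i$ whose first entry is one. Units may share a site. A *study* is a finite list of sites, treatments, and covariates for which the matrix $(X,Z)$ has full column rank. "Without covariates" means $X_i=1$.

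The working error covariance is $\Sigma=\sigma^2I+\rho^2S$, with $S$ positive semidefinite. Unless stated otherwise, $\sigma,\rho>0$ are fixed. The generalized least squares (GLS) estimator of the treatment coefficient is $\hat\tau=l^\top Y$, where

$$
l=\frac{QZ}{Z^\top QZ},\qquad Q=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}. \tag{1}
$$

The vector $l$ is the unique minimizer of $l^\top\Sigma l$ subject to $X^\top l=0$ and $Z^\top l=1$. The minimum is $1/(Z^\top QZ)$. The implied weights $w_i=(2Z_i-1)l_i$ sum to one in each arm (Woodward et al., 2025, Propositions 4.1 and 4.2).

Define the *negative mass* $N=\sum_i\max(-w_i,0)$, so that $\|w\|_1=2+2N$. Let $N_t$ be the part of $N$ carried by treated units.

To interpret it, suppose there is no unmeasured confounding, so that $Y_i=\beta^\top X_i+\tau_iZ_i+\epsilon_i$ with mean-zero errors. Let $\tau_i=1+\delta$ where $w_i<0$, and $\tau_i=1$ elsewhere. Then

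$$
\mathbb E\hat\tau=1-\delta N_t. \tag{2}
$$

If $N_t$ is large, slight heterogeneity reverses the sign. Exchanging the labels of the two arms leaves the weights unchanged, so every statement below about treated units has a counterpart for controls.

### 2.2 The three models

In a *random effects* model, $D$ is divided into at least two states. Here $S_{ij}=1$ if $s_i$ and $s_j$ are in the same state, and $S_{ij}=0$ otherwise.

In an intrinsic *CAR* model, $S$ is the Moore–Penrose inverse of the Laplacian of a connected graph on the units with nonnegative edge weights. The *inverse-distance* version joins each pair with weight $1/|s_i-s_j|$. It extends by continuity to coincident sites (Supplement C).

In a *Gaussian process* model, $S_{ij}=K(s_i,s_j)$ for a positive semidefinite kernel $K$.

**Assumption 2.1 (Continuous kernel that distinguishes sites).** The kernel $K$ is continuous on $D\times D$, and $K(s,s)+K(t,t)-2K(s,t)>0$ whenever $s\ne t$.

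Every continuous, strictly positive definite kernel satisfies this assumption. Stationarity is not required, and low-rank kernels are allowed.

## 3 Spatial regressions that never extrapolate

We begin with a fixed set of units. The following elementary criterion is a form of the correspondence between maximum principles and electrical networks (Beurling and Deny, 1958).

**Proposition 3.1 (Nonnegative weights).** *Fix $\Sigma$ and $X$. The implied weights are nonnegative for every assignment $Z\notin\operatorname{col}(X)$ if and only if $Q_{ij}\le0$ for all $i\ne j$. In that case, with $q_{ij}=-Q_{ij}$,*

$$
\hat\tau=\frac{\sum_{i:Z_i=1}\sum_{j:Z_j=0}q_{ij}(Y_i-Y_j)}{\sum_{i:Z_i=1}\sum_{j:Z_j=0}q_{ij}},
$$

*and $\operatorname{col}(X)$ is spanned by the indicators of a partition of the units. Without covariates, every random effects model and every CAR model of Section 2.2 satisfies the condition.*

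These two models therefore average treated-minus-control differences, using pair weights that do not depend on who was treated. Any negative weights they produce are due to the linear adjustment for covariates. In a Gaussian process model, the spatial adjustment itself can extrapolate.

## 4 Understanding extrapolation in two dimensions

### 4.1 No continuous kernel has bounded weights

**Theorem 4.1 (Unbounded extrapolation).** *Let $K$ satisfy Assumption 2.1, and fix $\sigma,\rho>0$. Take any study, any open disc $B\subset D$, any continuous covariate surface $X(\cdot)$ on $B$ with first entry one, and any $M>0$. One can add finitely many units, at distinct new sites $s\in B$ and with covariates $X(s)$, so that the enlarged study has $N_t>M$. All but at most one of the added units are treated.*

By (2), for any $\delta>0$ the expected estimate can be made arbitrarily negative, although every unit's effect lies between $1$ and $1+\delta$ and nothing is confounded.

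The proof has three steps. Suppose that a regression observes two nearby curves and uses them to predict at other sites. We take the curves to be level sets, at levels $\varepsilon$ apart, of a combination of the functions $K(x,\cdot)$. If the difference between the averages of the process over the two curves has variance $V$, some prediction must use weights of total size at least a constant times $\varepsilon/V$.

Next, averaging along lines in a plane gains half a derivative in almost every direction. This classical property of the Radon transform (Natterer, 1986) gives $V=o(\varepsilon)$, however rough the process is.

The first step needs level sets, and the second needs straight lines. To have both, we use two combinations of kernel functions as coordinates. An argument from dimension theory, going back to Nöbeling (1932), shows that some such pair maps the region onto a set containing a rectangle.

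The argument also applies to interpolation. No continuous, strictly positive definite kernel on a square has Lebesgue constants that are bounded over all finite sets of sites (Proposition B.4). In particular, no such kernel meets the condition of Song et al. (2013).

### 4.2 A trilemma

A *spatial model* is a rule that assigns a positive semidefinite matrix $S$ to every finite list of sites. Because the regression has an intercept, the weights depend on $S$ only through $\Gamma_{ij}=S_{ii}+S_{jj}-2S_{ij}$. Consider three properties.

- **Fixed geometry.** $\Gamma_{ij}$ is a function of $(s_i,s_j)$ alone.
- **Continuity.** For each $n$, $\Gamma$ is continuous in $(s_1,\dots,s_n)$. For a list of two units, $\Gamma_{12}=0$ if and only if $s_1=s_2$.
- **Bounded extrapolation.** $N$ is bounded over all studies without covariates.

**Corollary 4.2 (Trilemma).** *No spatial model on $D$ has all three properties. Each pair of properties is attained, as in the table. On an interval, the Brownian motion model has all three, with $N=0$.*

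| Model | Fixed geometry | Continuity | Bounded extrapolation |
|---|---|---|---|
| Random effects | Yes | No | Yes, $N=0$ |
| Inverse-distance CAR | No | Yes | Yes, $N=0$ |
| Gaussian process under Assumption 2.1 | Yes | Yes | No |

### 4.3 Growing samples

The next result concerns the studies formed by the first $n$ terms of an infinite design $(s_i,Z_i)_{i\ge1}$. Give the set of designs the product topology. A set is *residual* if it contains a countable intersection of dense open sets.

**Corollary 4.3 (Infill designs).** *Let $K$ satisfy Assumption 2.1, and suppose there are no covariates.*

*(i) For every sequence of sites that is dense in $D$, and all sufficiently large $n$, some assignment of the first $n$ units produces a negative weight.*

*(ii) For a residual set of infinite designs, both arms are dense in $D$, and yet there is a continuous confounder $U$ such that $\sup_n|\mathbb E\hat\tau_n-\tau|=\infty$ under $Y_i=\tau Z_i+U(s_i)+\epsilon_i$ with mean-zero errors.*

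Part (i) applies almost surely to sites sampled from a positive density. Part (ii) parallels Faber's (1914) divergence theorem for polynomial interpolation. A residual set can have probability zero, so (ii) is compatible with Gilbert et al. (2025). It shows that their sampling assumptions cannot be replaced by the requirement that both arms fill the region.

## 5 Matérn models and the cost of nonnegative weights

In this section there are no covariates. The kernel $K$ is the Matérn correlation with smoothness $\nu>0$ and inverse range $\kappa>0$, whose spectral density is proportional to $(\kappa^2+|\omega|^2)^{-1-\nu}$.

### 5.1 The size of the weights

Set

$$
r_n=\begin{cases}n^{2\nu/(2\nu+1)},&\nu<1/2,\\ (n/\log n)^{1/2},&\nu=1/2,\\ n^{1/2},&\nu>1/2.\end{cases}
$$

**Theorem 5.1 (Growth of the negative mass).** *Fix $\nu$ and a compact set $\Xi\subset(0,\infty)^3$ of values of $(\kappa,\sigma,\rho)$. There are constants $c,C>0$ with the following properties.*

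*(i) For every parameter in $\Xi$, every study of $n$ units has $N\le C\sqrt n$.*

*(ii) For every large $n$, there is a study with $\lfloor n/4\rfloor$ treated units on each of two concentric circles, and all remaining units as controls at the center, for which the following holds. For every parameter in $\Xi$, the weights are constant on each circle, and those on the outer circle sum to at most $-cr_n$.*

*(iii) In these studies, let $Y_i=\tau_iZ_i+\epsilon_i$, with independent mean-zero errors of bounded variance. Let $\tau_i=1$ on the inner circle and $\tau_i=1+\delta$ on the outer circle, for a fixed $\delta>0$. Then $\hat\tau\to-\infty$ in probability under every data-dependent choice of parameters in $\Xi$.*

### 5.2 The cost of removing negative weights

Suppose that $Y_i=\beta+\tau Z_i+U(s_i)+\epsilon_i$, with uncorrelated mean-zero errors of variance $\sigma^2$. Let $U$ range over the ball of radius $\rho$ in the reproducing kernel Hilbert space of $K$. For weights that sum to one in each arm, the worst-case mean squared error is then $l^\top\Sigma l$.

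Let $R$ be the minimum of this quantity over all such weights, and let $R^+$ be its minimum over nonnegative weights. For random effects and CAR matrices, the corresponding minima are equal by Proposition 3.1.

**Theorem 5.2 (A threshold at the exponential kernel).** *Fix $\nu,\kappa,\sigma,\rho$. The ratio $R^+/R$ is bounded over all studies if and only if $\nu<1/2$. In that case, the bound depends only on $\nu$ and $\kappa$. The same conclusions hold if treated units are required to have equal weights in both minimizations.*

For $\nu<1/2$, the negative weights can be arbitrarily large, but they improve worst-case accuracy by at most a constant factor. For $\nu\ge1/2$, the improvement can be arbitrarily large.

## 6 Practical considerations

First, we recommend reporting the negative mass in each arm. It can be computed without outcomes once the covariance parameters are set. By (2), it measures how far effect heterogeneity can move the expected estimate outside the range of the unit effects.

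Second, the remedy depends on the model. In a random effects or CAR fit, negative weights come from the covariate adjustment. In a Gaussian process fit, another kernel may help for the data at hand, but no kernel satisfying Assumption 2.1 gives a guarantee for all designs.

Third, the cost of a nonnegativity constraint depends on how much smoothness the investigator is willing to assume. Woodward et al. use Matérn smoothness $10$ in their Gaussian process fit. Against confounders of that smoothness, there are designs in which every nonnegative weighting, including their spatial weighting estimator, has much larger worst-case error than GLS. For Matérn classes rougher than the exponential, the best nonnegative weights are within a constant factor of GLS in every design without covariates.

## 7 Discussion

Random effects models have sharp borders, CAR models change as sites are added, and Gaussian process models extrapolate. Corollary 4.2 shows that, in two dimensions, no model that distinguishes sites avoids all three.

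Several questions remain. Theorem 4.1 treats a fixed kernel and gives no bound on the number of added units. We obtain rates, and allow parameters to be chosen from outcomes, only for Matérn kernels of fixed smoothness. For $\nu\le1/2$, the bounds in Theorem 5.1 do not match. Finally, our constructions place many units of one arm close together. The typical size of the weights under realistic clustered sampling is not determined here.

# Supplementary Materials

Hilbert spaces below are real and separable, and $e_i$ denotes a coordinate vector.

## A Proof of Proposition 3.1

The matrix $Q$ is positive semidefinite with null space $\operatorname{col}(X)$, so its rows sum to zero. Hence

$$
(QZ)_i=\sum_{j:Z_j=0}q_{ij}\ \text{ if }Z_i=1,\qquad -(QZ)_j=\sum_{i:Z_i=1}q_{ij}\ \text{ if }Z_j=0.
$$

This gives the formula for $\hat\tau$ and shows that the condition is sufficient. Conversely, suppose $Q_{ij}>0$ for some $i\ne j$. Then $Q_{ii}>0$, and the assignment $Z=e_i$ gives $w_j=-Q_{ij}/Q_{ii}<0$.

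Under the condition, $y^\top Qy=\sum_{i<j}q_{ij}(y_i-y_j)^2$. The null space of $Q$ is therefore spanned by the indicators of the components of the graph with edges $\{i,j\}$ for $q_{ij}>0$.

Now take $X=\mathbf 1$. In a random effects model, the block of $\Sigma^{-1}$ for a state with $n_k$ units is

$$
\sigma^{-2}\Big(I-\frac{\rho^2}{\sigma^2+n_k\rho^2}\mathbf 1\mathbf 1^\top\Big).
$$

Thus $\Sigma^{-1}$ has nonpositive off-diagonal entries, and $\Sigma^{-1}\mathbf 1$ has positive entries. The condition follows from (1).

In a CAR model with Laplacian $L$, diagonalizing $L$ gives

$$
Q=\sigma^{-2}\{I-(I+\sigma^2L/\rho^2)^{-1}\}.
$$

The inverse equals $\int_0^\infty e^{-t}\exp(-t\sigma^2L/\rho^2)\,dt$. Its entries are nonnegative because $-L$ generates a Markov chain. ∎

## B Proof of Theorem 4.1

### Three lemmas

**Lemma B.1 (Two layers).** *Let $(u_i)_{i\in I_0}$ and $(u_i)_{i\in I_1}$ be nonempty finite families in a Hilbert space, whose convex hulls are at squared distance at most $V$. Let $h=\sum_kc_ky_k$ be a finite sum with $\sum_kc_k=0$. Suppose that $\langle h,u_i\rangle$ equals $t$ on $I_0$ and $t+\varepsilon$ on $I_1$, where $\varepsilon>0$. For each $k$, write the projection of $y_k$ onto the affine hull of all the $u_i$ as $\sum_ia_i^ku_i$, with $\sum_ia_i^k=1$. Then*

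$$
\max_k\|a^k\|_1\ge\frac{\varepsilon}{V\sum_k|c_k|}.
$$

*Proof.* Let $\xi$ be the shortest vector of the form $v_1-v_0$, with $v_j$ in the affine hull of family $j$. Then $\|\xi\|^2\le V$ and $\langle h,\xi\rangle=\varepsilon$. By minimality, $\xi$ is orthogonal to differences within either family. So for some constant $b$,

$$
\langle\xi,u_i\rangle=b+\|\xi\|^2\,1\{i\in I_1\}.
$$

The vector $\xi$ is parallel to the affine hull of all the $u_i$, so it has the same inner product with $y_k$ as with the projection of $y_k$. Therefore $\langle\xi,y_k\rangle=b+\|\xi\|^2\sum_{i\in I_1}a_i^k$. Multiplying by $c_k$ and summing gives

$$
\varepsilon=\|\xi\|^2\sum_kc_k\sum_{i\in I_1}a_i^k,
$$

which implies the bound. ∎

**Lemma B.2 (Line averages).** *Let $g$ be a bounded Borel map from $[0,3]\times[0,1]$ into a Hilbert space, extended by zero to $\mathbb R^2$. Put $G_a(t)=\int_0^1g(t+av,v)\,dv$. For every $\eta>0$, there are $a,t\in[0,1]$ and $\varepsilon\in(0,1]$ such that*

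$$
\|G_a(t+\varepsilon)-G_a(t)\|^2<\eta\varepsilon.
$$

*Proof.* Take Fourier transforms coordinatewise in an orthonormal basis. Fubini's theorem gives $\hat G_a(\omega)=\hat g(\omega,-a\omega)$. The map $(\omega,a)\mapsto(\omega,-a\omega)$ is injective for $\omega\ne0$ and has Jacobian $|\omega|$. Hence

$$
\int_0^1\!\!\int_{\mathbb R}|\omega|\,\|\hat G_a(\omega)\|^2\,d\omega\,da\le\int_{\mathbb R^2}\|\hat g\|^2<\infty.
$$

By Plancherel's identity,

$$
\frac1\varepsilon\int_0^1\!\!\int_{\mathbb R}\|G_a(t+\varepsilon)-G_a(t)\|^2\,dt\,da
=\frac1{2\pi}\int_0^1\!\!\int_{\mathbb R}\frac{|e^{i\varepsilon\omega}-1|^2}{\varepsilon}\,\|\hat G_a(\omega)\|^2\,d\omega\,da.
$$

The fraction inside the last integral is at most $2|\omega|$ and tends to zero with $\varepsilon$. By dominated convergence, both sides are below $\eta$ for small $\varepsilon$. Restricting to $t\in[0,1]$ gives the claim. ∎

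**Lemma B.3 (Two coordinates).** *If a family of continuous real functions separates the points of a closed square, then two of its members map the square onto a subset of $\mathbb R^2$ with nonempty interior.*

*Proof.* Let $\ell$ be the side length. By compactness, there are members $f_1,\dots,f_J$ and a number $\lambda>0$ such that $\max_j|f_j(s)-f_j(t)|>\lambda$ whenever $|s-t|\ge\ell$.

Suppose that the image of every pair $(f_j,f_k)$, $j\ne k$, has empty interior. These images are compact, and hence nowhere dense. By Baire's theorem, there is $b\in\mathbb R^J$ such that none of them meets the corresponding lattice $(b_j,b_k)+\lambda\mathbb Z^2$. So at each $s$, at most one index $j$ has $f_j(s)\in b_j+\lambda\mathbb Z$.

Take the preimages under $(f_1,\dots,f_J)$ of the closed cubes of the grid $b+\lambda\mathbb Z^J$. The nonempty ones form a finite closed cover of the square. No member meets two opposite sides, and no point belongs to three members. Lebesgue's covering theorem states that no such cover exists (Hurewicz and Wallman, 1941). ∎

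### Unbounded prediction weights

**Proposition B.4.** *Let $\phi$ be a continuous map from a closed square into a Hilbert space, and let $\Lambda>0$.*

*(i) If $\phi$ is injective, there are a finite set $A$ and a point $x$ in the square such that every minimizer $a$ of $\|\phi(x)-\sum_{s\in A}a_s\phi(s)\|$, subject to $\sum_sa_s=1$, has $\|a\|_1>\Lambda$.*

*(ii) If $\phi(s)$ and $\phi(t)$ are linearly independent whenever $s\ne t$, the same conclusion holds without the constraint.*

*Proof of (i).* Fix $x_0$, and put $f_x(s)=\langle\phi(x)-\phi(x_0),\phi(s)\rangle$. These functions separate points, because

$$
(f_s-f_t)(s)-(f_s-f_t)(t)=\|\phi(s)-\phi(t)\|^2.
$$

By Lemma B.3, the image of some $F=(f_{x_1},f_{x_2})$ contains a rectangle $p+\lambda([0,3]\times[0,1])$ with $\lambda>0$. A continuous surjection between compact metric spaces has a Borel right inverse (Federer and Morse, 1943). So there is a Borel map $\zeta$ on $[0,3]\times[0,1]$ with $F(\zeta(y))=p+\lambda y$.

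Apply Lemma B.2 to $g=\phi\circ\zeta$ to obtain $a,t,\varepsilon$. Set

$$
h=\lambda^{-1}\{\phi(x_1)-a\phi(x_2)-(1-a)\phi(x_0)\}.
$$

For $t'\in\{t,t+\varepsilon\}$ and $v\in[0,1]$,

$$
\langle h,g(t'+av,v)\rangle=t'+(p_1-ap_2)/\lambda.
$$

Each $G_a(t')$ lies in the closed convex hull of these vectors $g(t'+av,v)$. We can therefore choose finite sets of sites $A_0$ and $A_1$, one on each level, whose images under $\phi$ have convex hulls at squared distance below $\eta\varepsilon$.

Put $A=A_0\cup A_1$. For each of $x_0,x_1,x_2$, take a minimizer of smallest $\ell^1$ norm. The coefficients of $h$ sum to zero, and their absolute values sum to $2/\lambda$. By Lemma B.1, one of the three norms is at least $\lambda/(2\eta)$. Since $\lambda$ does not depend on $\eta$, this exceeds $\Lambda$ for small $\eta$.

*Proof of (ii).* Suppose that for every $A$ and $x$, some unconstrained minimizer has $\ell^1$ norm at most $\Lambda$. Choose $x_*$, and a smaller closed square containing it on which $q(s)=\langle\phi(x_*),\phi(s)\rangle$ is positive. On that square, $\psi=\phi/q$ is continuous and injective, and $\langle\psi(s),\phi(x_*)\rangle=1$.

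For a nonempty finite subset $A$ of this square, let $\Pi$ be the orthogonal projection onto the span of $\phi(A)$. The affine hull of $\psi(A)$ consists of the vectors in this span whose inner product with $\phi(x_*)$ is one. The projection of $\psi(x)$ onto that affine hull is therefore

$$
\Pi\psi(x)+\frac{1-\langle\Pi\psi(x),\phi(x_*)\rangle}{\|\Pi\phi(x_*)\|^2}\,\Pi\phi(x_*).
$$

For $s\in A$, we have $\langle\psi(s),\Pi\phi(x_*)\rangle=1$. Hence $\|\Pi\phi(x_*)\|\ge1/\max\|\psi\|$, and the fraction is bounded uniformly in $A$ and $x$.

The function $q$ is bounded above and away from zero. Our supposition thus represents the displayed vector as a combination of $\psi(A)$ with uniformly bounded $\ell^1$ norm. Taking the inner product with $\phi(x_*)$ shows that the coefficients sum to one. This contradicts (i) for $\psi$. ∎

Taking $\phi(s)=K(s,\cdot)$ in (ii) gives the statement on Lebesgue constants in Section 4.1.

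### Completion of the proof

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. In $\mathcal H\oplus\ell^2$, put

$$
\phi(s)=(\rho K(s,\cdot),0),\qquad u_i=(\rho K(s_i,\cdot),\sigma e_i).
$$

The Gram matrix of the $u_i$ is $\Sigma$. By Assumption 2.1, $\phi$ is continuous and injective. Number the initial units $1,\dots,n_0$, and fix a closed square $B'\subset B$.

*Step 1: adjust for the initial study.* For $s\in B'$, let $b(s)$ minimize $\|\phi(s)-\sum_{i\le n_0}b_iu_i\|$ subject to $\sum_{i\le n_0}b_iX_i=X(s)$. The solution is unique and linear in $(\phi(s),X(s))$. The residual

$$
r(s)=\phi(s)-\sum_{i\le n_0}b_i(s)u_i
$$

is therefore continuous. It is orthogonal to $E=\{\sum_{i\le n_0}c_iu_i:\sum_{i\le n_0}c_iX_i=0\}$.

The $\ell^2$ component of $r(s)$ is $-\sigma b(s)$, and the entries of $b(s)$ sum to one. Thus $r(s)\ne0$. Moreover, $r(s)=c\,r(t)$ forces $c=1$, then $b(s)=b(t)$, and then $s=t$.

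Given $\Lambda$, Proposition B.4(ii) now supplies a finite $A\subset B'$ and $x\in B'$ such that every minimizer of $\|r(x)-\sum_{s\in A}a_sr(s)\|$ has $\|a\|_1>\Lambda$.

*Step 2: add units.* Add $m$ units at each site of $A$, and one last unit, numbered $n$, at $x$. Let $Q$ be the matrix (1) for the enlarged set of units. The vector $Qe_n/Q_{nn}$ minimizes $l^\top\Sigma l$ subject to $X^\top l=0$ and $l_n=1$, and the minimum is $1/Q_{nn}$.

By uniqueness, this vector is constant on each group of $m$ added units. Write $-a_s$ for its total on the group at $s$. For any feasible vector of this form, $\sum_il_iu_i$ is the sum of three orthogonal terms: the vector $r(x)-\sum_sa_sr(s)$, an element of $E$, and the $\ell^2$ components of the added units. The element of $E$ can be chosen freely through the coefficients of the initial units. Hence $a$ minimizes

$$
\Big\|r(x)-\sum_{s\in A}a_sr(s)\Big\|^2+\sigma^2\Big(1+\frac{\|a\|_2^2}{m}\Big).
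$$

Evaluating at $a=0$ gives $1/Q_{nn}\le C_1$, where $C_1=\sigma^2+\max_{B'}\|r\|^2$. As $m\to\infty$, every limit point of the minimizers minimizes the first term. So $\|a\|_1>\Lambda$ for large $m$, and then

$$
\|Qe_n\|_1>\Lambda Q_{nn}. \tag{3}
$$

*Step 3: assign treatments.* Let $v$ be the indicator of the initial controls. Consider $Z'=\mathbf 1-v$ and $Z''=\mathbf 1-v-e_n$. Both extend the initial assignment, so neither lies in $\operatorname{col}(X)$.

Put $C_2=n_0C_1/\sigma^2$. Since $Q\mathbf 1=0$ and $Q\preceq\sigma^{-2}I$,

$$
Z'^\top QZ'\le n_0/\sigma^2\le C_2Q_{nn},\qquad Z''^\top QZ''\le(2C_2+2)Q_{nn}.
$$

Also, $QZ'-QZ''=Qe_n$. By (1) and (3), one of the two assignments has $\|w\|_1\ge\Lambda/(4C_2+4)$.

Let $R_0$ be the minimum of $l^\top\Sigma l$ in the initial study. Its minimizer, extended by zeros, is still feasible, so $\sigma^2\|w\|_2^2\le R_0$. The initial units and unit $n$ therefore carry total absolute weight at most $C_3=\{(n_0+1)R_0\}^{1/2}/\sigma$. All other units are treated. Consequently,

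$$
N_t\ge\frac{\Lambda}{8C_2+8}-1-C_3.
$$

The constants do not depend on $\Lambda$, so the right side exceeds $M$ for large $\Lambda$. The weights are continuous in the added sites. These sites can therefore be moved slightly within $B$, to make them distinct and new, while keeping $N_t>M$. ∎

## C Proofs of Corollaries 4.2 and 4.3

### Proof of Corollary 4.2

If $\sum_il_i=0$, then $l^\top Sl=-\frac12l^\top\Gamma l$. So the weights depend on $S$ only through $\Gamma$. They do so continuously, because $\sigma>0$.

Suppose a model has fixed geometry and continuity, and write $\Gamma_{ij}=\gamma(s_i,s_j)$. Fix $o\in D$, and define

$$
K(s,t)=\tfrac12\{\gamma(s,o)+\gamma(t,o)-\gamma(s,t)\}.
$$

This kernel is positive semidefinite, since it is the covariance of differences from an additional unit at $o$. It is continuous, and $K(s,s)+K(t,t)-2K(s,t)=\gamma(s,t)$. It thus satisfies Assumption 2.1 and gives the same weights as the model. Theorem 4.1 rules out bounded extrapolation.

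It remains to verify the entries marked "Yes", since the others then follow. For Gaussian processes they hold by definition. For random effects they follow from the definition and Proposition 3.1.

For inverse-distance CAR, $\Gamma_{ij}$ is the effective resistance between $i$ and $j$ in the complete graph with edge resistances $|s_k-s_{k'}|$. By Thomson's principle, it is the minimum of $\sum_{k<k'}|s_k-s_{k'}|\theta_{kk'}^2$ over unit flows $\theta$ from $i$ to $j$. We may restrict to $|\theta_{kk'}|\le1$, which gives a compact set of flows that does not depend on the sites. The minimum is therefore continuous in the sites, including where they coincide, and this defines the extension mentioned in Section 2.2. For two units it equals $|s_1-s_2|$. Proposition 3.1 and continuity give $N=0$.

On an interval, Brownian motion has $\Gamma_{ij}=|s_i-s_j|$. For distinct sites, this is the effective resistance of the path that joins consecutive sites with inverse-distance weights. Proposition 3.1 and continuity again give $N=0$. ∎

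### Proof of Corollary 4.3

*(i)* We have $y^\top Qy=\min_c(y-c\mathbf 1)^\top\Sigma^{-1}(y-c\mathbf 1)$. Minimizing also over $y_k$ gives the corresponding form with unit $k$ deleted. Deleting unit $k$ thus replaces $Q_{ij}$ by $Q_{ij}-Q_{ik}Q_{kj}/Q_{kk}$. This preserves nonpositivity of the off-diagonal entries.

By Theorem 4.1 and Proposition 3.1, some list of distinct sites has a positive off-diagonal entry of $Q$. So does every sufficiently close list. A dense sequence contains such a list, and every list that contains it must then have a positive off-diagonal entry too. Proposition 3.1 gives the claim.

*(ii)* Let $O_M$ be the set of designs having an initial segment with distinct sites, both arms present, and $N>M$. This set is open. It is also dense: any initial segment can be perturbed to have distinct sites, extended to contain both arms, and then enlarged by Theorem 4.1.

For each member of a countable base of $D$, the designs that place a unit of each arm in it also form a dense open set. Take a design in the intersection of these sets and all $O_M$, $M=1,2,\dots$. Both of its arms are dense.

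The bias is the linear functional $U\mapsto\sum_{i\le n}l_iU(s_i)$ on $C(D)$. When the sites are distinct, its norm is $2+2N$. These norms are unbounded, so the uniform boundedness principle gives the required $U$. ∎

## D Proof of Theorem 5.1

Constants in this section depend only on $\nu$ and $\Xi$.

*(i)* Comparing GLS with a single treated-minus-control difference gives $\sigma^2\|w\|_2^2\le2\sigma^2+4\rho^2$. Now use $\|w\|_1\le\sqrt n\|w\|_2$.

*(ii)* Work in the reproducing kernel Hilbert space of $K$ on $\mathbb R^2$. Let $G(t)$ be the average of $K(s,\cdot)$ over the circle of radius $t$ about the center of $D$. With $J_0$ the Bessel function, the spectral representation of $K$ gives

$$
\|G(t)-G(t')\|^2=2\nu\int_0^\infty\{J_0(\kappa t\omega)-J_0(\kappa t'\omega)\}^2\frac{\omega\,d\omega}{(1+\omega^2)^{1+\nu}}. \tag{4}
$$

Write $\|G(t)-G(0)\|^2=\Phi(\kappa t)$. We first show that $\Phi'>0$ near zero. Substituting $u=t\omega$ in $\Phi(t)$, differentiating under the integral, and substituting back gives

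$$
\Phi'(t)=\frac{4\nu}{t}\int_0^\infty\{1-J_0(t\omega)\}^2k(\omega)\,d\omega,\qquad k(\omega)=\frac{\omega(\nu\omega^2-1)}{(1+\omega^2)^{2+\nu}}.
$$

The function $k$ integrates to zero, and it changes sign only at $\omega_0=\nu^{-1/2}$. As $t\downarrow0$, $t^{-4}\{1-J_0(t\omega)\}^2$ tends to $\omega^4/16$ and is bounded by that limit. Dominated convergence below $\omega_0$ and Fatou's lemma above it give

$$
\liminf_{t\downarrow0}t^{-3}\Phi'(t)\ge\frac\nu4\int_0^\infty(\omega^4-\omega_0^4)k(\omega)\,d\omega>0,
$$

where the integral may be infinite. Since $\Phi'$ is continuous on $(0,\infty)$, we can fix $t_0\in(0,1/4)$ such that, throughout $\Xi$ and for $0<\varepsilon<t_0$,

$$
\Phi(\kappa(t_0+\varepsilon))-\Phi(\kappa t_0)\ge c\varepsilon. \tag{5}
$$

Take $\varepsilon=r_n/n$. Both $|J_0(u)|$ and $|J_0'(u)|$ are at most $Cu^{-1/2}$. Hence (4) gives

$$
\|G(t_0+\varepsilon)-G(t_0)\|^2\le C\int_0^\infty\frac{\min(1,\varepsilon^2\omega^2)}{(1+\omega^2)^{1+\nu}}\,d\omega\le\frac{C'}{n}. \tag{6}
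$$

The last step holds because the integral has order $\varepsilon^{1+2\nu}$, $\varepsilon^2\log(1/\varepsilon)$, or $\varepsilon^2$ in the three cases defining $r_n$.

Place $m=\lfloor n/4\rfloor$ equally spaced treated units on each of the circles of radii $t_0$ and $t_0+\varepsilon$. Let $G_m(t)$ be the corresponding discrete average of $K(s,\cdot)$. Rotations act unitarily, and $G(t)$ is the orthogonal projection of $G_m(t)$ onto the rotation-invariant functions. Therefore

$$
\|G_m(t)-G(t)\|^2=\|G_m(t)\|^2-\|G(t)\|^2\le2/m. \tag{7}
$$

Indeed, the middle expression is the error of an $m$-point Riemann average of the correlation as a function of angle. That function has total variation at most two, because Matérn correlations decrease with distance. Since $G(0)$ is rotation invariant, we also have

$$
\|G_m(t)-G(0)\|^2=\Phi(\kappa t)+\|G_m(t)-G(t)\|^2. \tag{8}
$$

By symmetry and uniqueness, the GLS weights are constant on each circle and among the controls. Let $\bar u_0$ and $\bar u_1$ be the averages of the vectors $u_i$ of Supplement B over the inner and outer circles, and let $y=(\rho G(0),0)$. The total weight $b$ on the outer circle minimizes $\|y-(1-b)\bar u_0-b\bar u_1\|^2$. Thus

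$$
b=\frac12-\frac{\|y-\bar u_1\|^2-\|y-\bar u_0\|^2}{2\|\bar u_1-\bar u_0\|^2}.
$$

By (5), (7), and (8), the numerator is at least $\rho^2(c\varepsilon-2/m)$. By (6) and (7), the denominator is at most $C/n$. Since $n\varepsilon=r_n\to\infty$, we obtain $b\le-c'r_n$ for all large $n$.

*(iii)* For every parameter in $\Xi$,

$$
\hat\tau=\bar Y_{\rm inner}-\bar Y_{\rm control}+b\,(\bar Y_{\rm outer}-\bar Y_{\rm inner}).
$$

The two differences of means do not involve the parameters, and they converge in probability to $1$ and $\delta$. The uniform bound on $b$ completes the proof. ∎

## E Proof of Theorem 5.2

Put $\alpha=1+\nu$. The reproducing kernel norm $\|\cdot\|_K$ on $\mathbb R^2$ is equivalent to the Sobolev norm of $H^\alpha(\mathbb R^2)$, with constants depending only on $\nu$ and $\kappa$.

### The case $\nu<1/2$

We use the following theorem of Bourdaud and Meyer (1991) and Oswald (1992): for $0<\alpha<3/2$, every real $f\in H^\alpha(\mathbb R^2)$ satisfies $\|\,|f|\,\|_{H^\alpha}\le C\|f\|_{H^\alpha}$.

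We first deduce that, uniformly in $a\ge0$,

$$
\|(f-a)_+\|_{H^\alpha}\le C\|f\|_{H^\alpha}. \tag{9}
$$

Let $[f]^2=\int|\omega|^{2\alpha}|\hat f|^2$. Applying the cited theorem to $f(\lambda\,\cdot)$ and letting $\lambda\to\infty$ gives $[f_+]\le C[f]$.

Suppose $f$ is smooth with compact support. Let $\chi\ge0$ be smooth with compact support and equal to one near the origin. For large $\lambda$, we have $(f-a)_+=(f-a\chi(\cdot/\lambda))_+$. Also, $[\chi(\cdot/\lambda)]=\lambda^{1-\alpha}[\chi]\to0$, because $\alpha>1$. Hence $[(f-a)_+]\le C[f]$. Together with $(f-a)_+\le|f|$, this proves (9) for such $f$. Density and weak lower semicontinuity extend it to all of $H^\alpha$.

For $a<0$, use the identity $(f-a)_++a=f+(-f-|a|)_+$. It follows that if $T(t)=t_+$, or if $T(t)=t_+-(t-d)_+$ with $d>0$, then

$$
\|T(f-b)-T(-b)\|_K\le C_0\|f\|_K\quad\text{for every }b\in\mathbb R. \tag{10}
$$

Here $C_0\ge1$ depends only on $\nu$ and $\kappa$.

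Let $l$ attain $R^+$. The first-order conditions give a number $b$ such that $y=\Sigma l-b\mathbf 1$ is nonpositive on the controls and is zero on controls with positive weight. In particular, $\sum_{i:Z_i=1}w_iy_i=l^\top y=R^+$.

If the treated weights are free, the same conditions give $y_i\ge R^+$ for every treated unit. We then take $T(t)=\min(t_+,R^+)$. If the treated weights must be equal, we take $T(t)=t_+$. In both cases, $T(y_i)=0$ for all controls, and every $l'$ that is feasible for the corresponding problem without sign constraints satisfies

$$
\sum_il_i'\,T(y_i)\ge R^+.
$$

Put $f=\rho^2\sum_jl_jK(s_j,\cdot)$. Then $y_i=f(s_i)-b+\sigma^2l_i$, and $\|f\|_K^2/\rho^2+\sigma^2\|l\|_2^2=R^+$. By (10) and the Lipschitz property of $T$,

$$
T(y_i)=T(-b)+\tilde f(s_i)+d_i,\qquad\|\tilde f\|_K\le C_0\|f\|_K,\quad|d_i|\le\sigma^2|l_i|.
$$

The entries of $l'$ sum to zero, so the Cauchy–Schwarz inequality gives

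$$
R^+\le(l'^\top\Sigma l')^{1/2}\Big(\frac{\|\tilde f\|_K^2}{\rho^2}+\frac{\sum_id_i^2}{\sigma^2}\Big)^{1/2}\le C_0\,(l'^\top\Sigma l')^{1/2}(R^+)^{1/2}.
$$

Minimizing over $l'$ yields $R^+\le C_0^2R$.

### The case $\nu\ge1/2$

Translate $D$ to $[-\frac12,\frac12]^2$. For a small $\varepsilon>0$, draw $m$ sites independently and uniformly from each vertical segment with first coordinate $-\varepsilon$, $0$, or $\varepsilon$. Treat the units on the last segment.

Consider the vector $l$ with entries $1/m$, $-2/m$, and $1/m$ on the three segments. It is feasible and gives equal weights to the treated units. Sampling the sites contributes $O(1/m)$ to the expectation of $l^\top\Sigma l$. Using the spectral representation and integrating out the second frequency, we get

$$
\mathbb E(l^\top\Sigma l)\le C\int_{\mathbb R}\frac{\min(1,\varepsilon^4\omega^4)}{(1+\omega^2)^{1+\nu}}\,d\omega+\frac Cm.
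$$

The integral is $O(\varepsilon^2)$ when $\nu=1/2$. When $\nu>1/2$, it is $o(\varepsilon^2)$ by dominated convergence. Take $m\ge\varepsilon^{-3}$, and fix sites for which $l^\top\Sigma l$ is at most its expectation. Then $R=O(\varepsilon^2)$ when $\nu=1/2$, and $R=o(\varepsilon^2)$ when $\nu>1/2$.

For the lower bound on $R^+$, put

$$
I_\varepsilon=\int_{\mathbb R}\frac{\sin^2(\varepsilon\omega)}{(1+\omega^2)^{1+\nu}}\,d\omega.
$$

Let $p$ be the real odd function with $\hat p(\omega)=-i\sin(\varepsilon\omega)(1+\omega^2)^{-1-\nu}$. Then $p(\varepsilon)=I_\varepsilon/(2\pi)$ and $\|p\|_{H^\alpha(\mathbb R)}^2\le CI_\varepsilon$.

Let $\chi$ be smooth, compactly supported, and equal to one on $[-\frac12,\frac12]$. The function $U(x_1,x_2)=p(x_1)\chi(x_2)$ satisfies $\|U\|_K^2\le CI_\varepsilon$. It equals $p(\varepsilon)$ at every treated site and is nonpositive at every control site. All nonnegative weights therefore satisfy $\sum_il_iU(s_i)\ge p(\varepsilon)$, and so

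$$
R^+\ge\frac{\rho^2p(\varepsilon)^2}{\|U\|_K^2}\ge cI_\varepsilon.
$$

Finally, $I_\varepsilon\ge c\varepsilon^2$ for every $\nu$, and $I_\varepsilon\ge c\varepsilon^2\log(1/\varepsilon)$ when $\nu=1/2$. In both cases $R^+/R\to\infty$ as $\varepsilon\to0$, whether or not the treated weights are required to be equal. ∎
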